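\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\theenumi}{\roman{enumi}}

\newcommand{\hs}{\mathcal{H}}
\newcommand{\bhs}{\overline{\mathcal{H}}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\rls}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator{\mi}{Min}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title[Stochastic minimization without minimizers]{Stochastic proximal minimization of convex functionals with or without minimizers}
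\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known convergence theorems for the stochastic proximal point algorithm in Hadamard spaces presuppose that the objective attains its infimum. We remove this hypothesis. Under Ba\v{c}\'ak's growth and step size conditions, and in any separable Hadamard space, the iterates almost surely follow the gradient flow of the objective over the whole time axis. The algorithm is therefore guaranteed to converge, in the metric or to a point at infinity, exactly when the flow is. In a locally compact space this happens for all objectives if and only if the space has the visibility property. When the objective decreases at a linear rate, the iterates escape along a deterministic geodesic ray. This last result needs no Lipschitz-type condition, no independence of the samples and no square summability of the steps.
\end{abstract}

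\maketitle

\section{Introduction}

Let $(\hs,d)$ be a separable Hadamard space, for instance a Euclidean or Hilbert space. We are given a complete probability space $(S,\mu)$ and a jointly measurable function $f\colon\hs\times S\to(-\infty,\infty]$ whose marginal functions $f(\cdot,\xi)$ are convex and lsc. Throughout, we fix a point $p\in\hs$ and suppose that there is an integrable $A\colon S\to[1,\infty)$ with
\begin{equation}\label{eq:standing}
f(p,\xi)\le A(\xi),\qquad f(x,\xi)\ge -A(\xi)\left[1+d(x,p)\right],\qquad x\in\hs,\ \xi\in S.
\end{equation}
By Fatou's lemma,
\begin{equation*}
F(x):=\int_S f(x,\xi)\di\mu(\xi),\qquad x\in\hs,
\end{equation*}
is then a proper convex lsc functional. Its set of minimizers $\mi F$ may be empty, and $\inf F$ may equal $-\infty$. For $\lam>0$, the resolvent
\begin{equation*}
J_\lam^\xi x:=\argmin_{y\in\hs}\left[f(y,\xi)+\frac1{2\lam}d(x,y)^2\right]
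\end{equation*}
is well defined and measurable in $(x,\xi)$; see \cite[Section 1.2]{pischke-weak}. Iterating it gives the \emph{stochastic proximal point algorithm} (PPA).

\begin{alg}
Given $x_0\in\hs$, positive step sizes $(\lam_i)$ and $S$-valued random variables $(\xi_i)$, each with distribution $\mu$, put
\begin{equation*}
x_i:=J_{\lam_i}^{\xi_i}x_{i-1},\qquad i\in\nat.
\end{equation*}
The time elapsed after $i$ steps is $t_i:=\lam_1+\dots+\lam_i$, with $t_0:=0$.
\end{alg}

M.~Ba\v{c}\'ak \cite[Theorem 3.1]{bacak} proved that $(x_i)$ converges almost surely to a minimizer under assumptions \eqref{i:iid}--\eqref{i:steps} of Theorem~\ref{thm:main} below, provided that $\hs$ is locally compact and $\mi F\ne\emptyset$. N.~Pischke \cite[Theorem 1.2]{pischke-weak} recently dispensed with local compactness, obtaining weak convergence. The existence of a minimizer is needed in both proofs, yet it often cannot be checked in advance. In linear programming and in scatter estimation, for example, deciding it is part of the problem. We describe the algorithm without this assumption, in the space $\bhs$ obtained by adding to $\hs$ its boundary at infinity.

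Theorem~\ref{thm:main} shows that the iterates follow the gradient flow of $F$ for all time. This yields a necessary and sufficient condition for their convergence in $\bhs$. If $\mi F=\emptyset$, their cluster points are deterministic. If $\mi F\neq\emptyset$, the condition decides when Pischke's weak convergence can be upgraded to strong convergence. Theorem~\ref{thm:ray} determines the speed of escape and, when it is positive, the limit. It asks nothing of $f$ beyond \eqref{eq:standing}, and it allows ergodic samples and constant steps. Theorem~\ref{thm:vis} identifies the locally compact spaces in which the words ``has a minimizer'' can be deleted from Ba\v{c}\'ak's theorem once limits are taken in $\bhs$: they are exactly the visibility spaces.

Let us compare these results with earlier work. The algorithm goes back to D.~Bertsekas \cite{bertsekas}. In linear spaces it was analyzed under other hypotheses by P.~Bianchi \cite{bianchi} and by H.~Asi and J.~Duchi \cite{asi-duchi}. Strong convergence in Hadamard spaces under regularity conditions on $F$ is treated in \cite{pischke-powell}. The theorems on convergence of the iterates in these papers all assume that a solution exists. Comparing a stochastic recursion with a flow on time windows of bounded length is classical \cite{benaim-hirsch}, and a probabilistic Lie--Trotter--Kato formula at fixed time, for certain Hadamard spaces, appears in \cite{pischke-laws}. Bounded windows do not suffice for our purposes. What we prove is a stochastic and rescaled form of the almost-orbit property of I.~Miyadera and K.~Kobayasi \cite{miyadera-kobayasi}. Comparisons of this kind were used for the deterministic PPA in linear spaces in \cite{guler,alvarez-peypouquet}.

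For deterministic gradient flows with positive speed of escape, convergence at infinity is due to P.-E.~Caprace and A.~Lytchak \cite{caprace-lytchak}. H.~Hirai and K.~Sakabe \cite{hirai-sakabe} identified the limit on Hadamard manifolds and also treated gradient descent. Theorem~\ref{thm:ray} is a stochastic counterpart of these results. It resembles the ergodic theorem of A.~Karlsson and G.~Margulis \cite{karlsson-margulis}, which however composes stationary maps in the opposite order and produces a random ray. The sufficiency part of Theorem~\ref{thm:vis} is in the spirit of Denjoy--Wolff theorems such as those in \cite{karlsson}. The necessity part extends a phenomenon found in the Euclidean plane by E.~Ryu \cite{ryu}.

The proof of Theorem~\ref{thm:main} starts from the one-step estimate of \cite{bacak}, but measures the distance to a moving gradient curve in place of a fixed minimizer. The values of $F$ then cancel, as they do in deterministic error estimates for gradient flows \cite{ags}. Theorem~\ref{thm:ray} rests on Lemma~\ref{lem:minorant}, which provides a nonlinear substitute for the affine minorants familiar from laws of large numbers for convex integrands in linear spaces; cf.\ \cite{king-wets}.

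\section{Preliminaries}

The facts quoted in this section without proof can be found in \cite{book,bh}. A Hadamard space is a complete geodesic space in which
\begin{equation}\label{eq:cat}
d(z,\gamma(t))^2\le(1-t)d(z,\gamma(0))^2+t\,d(z,\gamma(1))^2-t(1-t)d(\gamma(0),\gamma(1))^2
\end{equation}
for all points $z$, geodesics $\gamma\colon[0,1]\to\hs$ and $t\in[0,1]$. The distance between two geodesics is a convex function of the parameter, and any four points satisfy
\begin{equation}\label{eq:quad}
\left|d(w,y)^2-d(v,y)^2-d(w,z)^2+d(v,z)^2\right|\le2\,d(v,w)\,d(y,z).
\end{equation}
A decreasing sequence of nonempty bounded closed convex sets has nonempty intersection. Hence a convex lsc function attains its infimum on each closed ball $B(p,R)$.

Suppose that $\Psi$ is the sum of a convex function and of $\int d(\cdot,w)^2\di\nu(w)$, where the measure $\nu$ has mass $c$, and that $\Psi$ attains a finite minimum at $v$. Applying \eqref{eq:cat} on the geodesic from $v$ to $y$ and letting $t\downarrow0$ gives
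\begin{equation}\label{eq:strong}
\Psi(y)\ge\Psi(v)+c\,d(v,y)^2,\qquad y\in\hs.
\end{equation}
In particular, $x^+:=J_\lam^\xi x$ satisfies
\begin{equation}\label{eq:res}
d(x^+,z)^2+d(x,x^+)^2\le d(x,z)^2+2\lam\left[f(z,\xi)-f(x^+,\xi)\right],\qquad z\in\hs.
\end{equation}

The \emph{asymptotic center} of a bounded sequence $(y_n)$ is the unique minimizer of $\limsup_n d(y_n,\cdot)$. It lies in every closed convex set containing a tail of the sequence. The sequence \emph{converges weakly} to $y$ if $y$ is the asymptotic center of each of its subsequences.

We identify the \emph{boundary} $\partial\hs$ with the set of unit speed geodesic rays issuing from $p$. The set $\bhs:=\hs\cup\partial\hs$ carries the cone topology \cite[Chapter II.8]{bh}. It is metrizable, induces the metric topology on $\hs$, and is compact if $\hs$ is locally compact. A sequence $(y_n)$ in $\hs$ converges to a ray $\gamma$ if and only if $d(p,y_n)\to\infty$ and the unit speed geodesics from $p$ to $y_n$ converge pointwise to $\gamma$. In that case $d(\cdot,y_n)-d(p,y_n)$ converges pointwise to the \emph{Busemann function} $b_\gamma:=\lim_{s\to\infty}[d(\cdot,\gamma(s))-s]$, which is convex and $1$-Lipschitz. The Busemann functions of two rays at bounded distance from each other differ by a constant.

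A \emph{generalized minimizer} of $F$ is a limit in $\bhs$ of a sequence $(y_n)$ with $F(y_n)\to\inf F$. The generalized minimizers lying in $\hs$ are the ordinary ones.

\begin{lem}\label{lem:cone}
Let $d(p,y_n)\to\infty$ and $d(y_n,y_n')=o(d(p,y_n))$. Then a subsequence of $(y_n)$ converges to a ray $\gamma$ if and only if the corresponding subsequence of $(y_n')$ does.
\end{lem}
\begin{proof}
Fix $r>0$ and, for large $n$, put $\theta:=r/d(p,y_n)$. The points at fraction $\theta$ of the geodesics from $p$ to $y_n$ and to $y_n'$ are at most $\theta d(y_n,y_n')$ apart. Hence the points at distance $r$ from $p$ on these geodesics are at most $2\theta d(y_n,y_n')$ apart, and this tends to $0$.
\end{proof}

\begin{lem}[Gradient flow]\label{lem:flow}
If $F$ is real-valued and continuous, there is a semigroup $(T_t)_{t\ge0}$ of nonexpansive self-maps of $\hs$, with continuous curves $t\mapsto T_tx$, such that
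\begin{equation}\label{eq:evi}
d(T_tx,z)^2\le d(x,z)^2+2t\left[F(z)-F(T_tx)\right],\qquad x,z\in\hs,\ t\ge0.
\end{equation}
\end{lem}
\begin{proof}
This is the gradient flow of J.~Jost and U.~Mayer, and \eqref{eq:evi} is its evolution variational inequality in integrated form \cite[Section 5.1]{book}.
\end{proof}

By \eqref{eq:evi}, the values $F(T_tx)$ decrease to $\inf F$, and $d(T_tx,z)$ is nonincreasing in $t$ if $z\in\mi F$. Gradient curves are uniformly continuous, since $d(T_{t+h}x,T_tx)\le d(T_hx,x)$. We write $u_t:=T_tp$. Using \eqref{eq:evi} at time $s$ with $z=u_t$, we get
\begin{equation}\label{eq:self}
d(u_s,u_t)\le d(p,u_t),\qquad 0\le s\le t.
\end{equation}

We return to a general $F$. The function $m(R):=\min_{B(p,R)}F$ is finite, convex and nonincreasing, with $m(0)=F(p)$. We may thus define the \emph{slope at infinity}
\begin{equation*}
\sigma:=\lim_{R\to\infty}\frac{F(p)-m(R)}R=\inf_{R>0}\frac{F(p)-m(R)}R\in[0,\infty).
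\end{equation*}
For each $a>\sigma$, the function $F+a\,d(\cdot,p)$ is bounded below. The next lemma is essentially known, cf.\ \cite{caprace-lytchak,hirai-sakabe}; we prove it in the form we need.

\begin{lem}[Steepest ray]\label{lem:ray}
If $\sigma>0$, there is a unique $\gamma\in\partial\hs$ such that $F(\gamma(s))\le F(p)-\sigma s$ for all $s\ge0$.
\end{lem}
\begin{proof}
The sets $K_s:=\{x\in B(p,s)\colon F(x)\le F(p)-\sigma s\}$ are nonempty, closed and convex. Since $F+a\,d(\cdot,p)$ is bounded below for all $a>\sigma$, we have $d(p,K_s)/s\to1$. Applying \eqref{eq:cat} to midpoints yields $(\diam K_s)^2\le4[s^2-d(p,K_s)^2]=o(s^2)$.

A minimizer of $F$ on $B(p,R)$ has distance $R$ from $p$, for otherwise it would be a global minimizer. Let $\gamma_R$ be the unit speed geodesic from $p$ to such a point. By convexity, $\gamma_R(s)\in K_s$ for $s\le R$. Therefore
\begin{equation*}
d(\gamma_R(r),\gamma_{R'}(r))\le\frac rs\diam K_s,\qquad 0<r\le s\le\min\{R,R'\}.
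\end{equation*}
So $\gamma_R$ converges pointwise to a ray $\gamma$ with $\gamma(s)\in K_s$ for all $s$. The same estimate gives uniqueness.
\end{proof}

Let $\lip(\hs)$ be the Banach space of Lipschitz functions $g\colon\hs\to\rls$, where $\|g\|$ is $|g(p)|$ plus the Lipschitz constant of $g$. Thus $|g(x)|\le\|g\|[1+d(x,p)]$.

\begin{lem}[Integrable minorants]\label{lem:minorant}
For each $a>\sigma$ there is a Bochner integrable map $S\ni\xi\mapsto g_\xi\in\lip(\hs)$ such that $g_\xi\le f(\cdot,\xi)$ for all $\xi$, and such that $\bar g+a\,d(\cdot,p)$ is bounded below, where $\bar g:=\int_S g_\xi\di\mu(\xi)$.
\end{lem}
\begin{proof}
For $k\in\nat$ consider the Moreau envelopes
\begin{equation*}
f_k(x,\xi):=\min_{y\in\hs}\left[f(y,\xi)+kA(\xi)d(x,y)^2\right].
\end{equation*}
They are convex and continuous in $x$, and they increase to $f$ as $k\to\infty$. The minimizing point is a resolvent of the integrand $f/A$, so it is measurable in $\xi$. By \eqref{eq:standing},
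\begin{equation*}
-A(\xi)\left[2+d(x,p)\right]\le f_k(x,\xi)\le A(\xi)\left[1+k\,d(x,p)^2\right].
\end{equation*}
Hence the functions $F_k:=\int_Sf_k(\cdot,\xi)\di\mu(\xi)$ are finite, convex and lsc, and they increase to $F$.

Choose $R>0$ with $m(R)>F(p)-aR$. The closed convex sets
\begin{equation*}
\{x\in B(p,R)\colon F_k(x)\le F(p)-aR\}
\end{equation*}
decrease and have empty intersection, so we can fix a $k$ for which this set is empty. Then $\Phi:=F_k+a\,d(\cdot,p)$ satisfies $\Phi(x)>F(p)\ge\Phi(p)$ whenever $d(x,p)=R$. By convexity, $\Phi>\Phi(p)$ outside $B(p,R)$ as well. Thus $\Phi$ has a global minimizer $v$.

Let $w_\xi$ attain the minimum in the definition of $f_k(v,\xi)$, and set
\begin{equation*}
g_\xi(y):=f_k(v,\xi)+kA(\xi)\left[d(w_\xi,y)^2-d(v,y)^2\right],\qquad y\in\hs.
\end{equation*}
Inequality \eqref{eq:res} with $2\lam=1/(kA(\xi))$ says that $g_\xi\le f(\cdot,\xi)$. The upper bound on $f_k$ and the lower bound on $f$ give
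\begin{equation*}
k\,d(v,w_\xi)^2\le2+k\,d(v,p)^2+d(v,p)+d(v,w_\xi),
\end{equation*}
so the points $w_\xi$ form a bounded set. By \eqref{eq:quad}, the map $w\mapsto d(w,\cdot)^2-d(v,\cdot)^2$ from the separable space $\hs$ to $\lip(\hs)$ is continuous, and it is bounded on bounded sets. Consequently $\xi\mapsto g_\xi$ is strongly measurable, and $\|g_\xi\|$ is at most a constant multiple of $A(\xi)$.

Finally, put
\begin{equation*}
\Psi(y):=\int_S\left[f(w_\xi,\xi)+kA(\xi)d(y,w_\xi)^2\right]\di\mu(\xi)+a\,d(y,p).
\end{equation*}
We have $\Psi\ge\Phi$ and $\Psi(v)=\Phi(v)$, so $v$ minimizes $\Psi$. Since $f_k(v,\xi)\ge f(w_\xi,\xi)$, inequality \eqref{eq:strong} with $c=k\int_SA\di\mu$ yields
\begin{equation*}
\bar g(y)+a\,d(y,p)\ge\Psi(y)-c\,d(v,y)^2\ge\Psi(v).\qedhere
\end{equation*}
\end{proof}

\begin{lem}\label{lem:erg}
Let $(Y_i)$ be a stationary ergodic sequence of integrable real random variables, and let $(\lam_i)$ be nonincreasing with $t_n\to\infty$. Then, almost surely,
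\begin{equation*}
\frac1{t_n}\sum_{i=1}^n\lam_iY_i\to\expe Y_1,\qquad\sum_{i=1}^n\lam_i^2Y_i^2=o(t_n^2),\qquad\sum_{i=1}^\infty(\lam_i-\lam_{i+1})|Y_i|<\infty.
\end{equation*}
\end{lem}
\begin{proof}
Put $Z_j:=\sum_{i\le j}(Y_i-\expe Y_1)$. By Birkhoff's theorem, $|Z_j|\le C_\eps+\eps j$ for each $\eps>0$, with a random finite $C_\eps$. Summation by parts gives
\begin{equation*}
\Big|\sum_{i\le n}\lam_i(Y_i-\expe Y_1)\Big|=\Big|\lam_nZ_n+\sum_{j<n}(\lam_j-\lam_{j+1})Z_j\Big|\le C_\eps\lam_1+\eps t_n,
\end{equation*}
which proves the first assertion. Applied to $|Y_i|$, it gives $\sum_{i\le n}\lam_i|Y_i|=O(t_n)$ and, on taking differences, $\lam_n|Y_n|=o(t_n)$. Thus $\max_{i\le n}\lam_i|Y_i|=o(t_n)$, and the second assertion follows. The last series has finite expectation.
\end{proof}

\section{Main convergence theorems}

The three assumptions of our first theorem are those of \cite[Theorem 3.1]{bacak}, with local compactness and the existence of a minimizer left out. Note that \eqref{i:growth} implies \eqref{eq:standing} as soon as $F$ is finite somewhere. Part (b) is Pischke's theorem \cite{pischke-weak}. We include it because it follows in a few lines and completes the picture.

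\begin{thm}[The stochastic PPA follows the gradient flow]\label{thm:main}
Assume that
\begin{enumerate}
\item the random variables $\xi_i$ are independent,\label{i:iid}
\item for some $L\in L^2(\mu)$ and all $x,y\in\hs$, $\xi\in S$,\label{i:growth}
\begin{equation*}
f(x,\xi)\le f(y,\xi)+L(\xi)\left[1+d(x,p)\right]d(x,y),
\end{equation*}
\item $\sum_i\lam_i=\infty$ and $\sum_i\lam_i^2<\infty$.\label{i:steps}
\end{enumerate}
Put $\rho_i:=1+\max_{s\le t_i}d(p,T_sp)$. Then, almost surely,
\begin{equation}\label{eq:track}
\Delta_n:=\sup_{i\ge n}\frac{d(x_i,T_{t_i-t_n}x_n)}{\rho_i}\to0\qquad\text{as }n\to\infty.
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] If $\mi F=\emptyset$, then almost surely $d(p,x_i)\to\infty$ and
\begin{equation*}
d(x_i,T_{t_i}p)=o\left(d(p,T_{t_i}p)\right).
\end{equation*}
The cluster points of $(x_i)$ in $\bhs$ are almost surely those of $T_tp$ as $t\to\infty$. In particular, they depend only on $F$.
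\item[(b)] If $\mi F\ne\emptyset$, then almost surely $(x_i)$ converges weakly to a minimizer.
\item[(c)] The sequence $(x_i)$ converges almost surely in $\bhs$ for every $x_0$ and all step sizes satisfying \eqref{i:steps} if and only if $T_tx$ converges in $\bhs$ for every $x\in\hs$. The limit is then a generalized minimizer of $F$.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{i:growth}, the functional $F$ is finite and Lipschitz on bounded sets, so Lemma~\ref{lem:flow} applies. Put $\Lambda:=\int_SL^2\di\mu$. The key estimate is
\begin{equation}\label{eq:key}
\int_Sd\big(J_\lam^\xi x,T_\lam y\big)^2\di\mu(\xi)\le d(x,y)^2+\Lambda\lam^2\left[1+d(x,p)\right]^2
\end{equation}
for all $x,y\in\hs$ and $\lam>0$. To prove it, let $x^+:=J_\lam^\xi x$ and $\delta:=d(x,x^+)$. By \eqref{i:growth},
\begin{align*}
2\lam\left[f(x,\xi)-f(x^+,\xi)\right]-\delta^2&\le2\lam L(\xi)\left[1+d(x,p)\right]\delta-\delta^2\\
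&\le\lam^2L(\xi)^2\left[1+d(x,p)\right]^2.
\end{align*}
Inserting this into \eqref{eq:res} and integrating, we obtain
\begin{equation*}
\int_Sd\big(J_\lam^\xi x,z\big)^2\di\mu(\xi)\le d(x,z)^2+2\lam\left[F(z)-F(x)\right]+\Lambda\lam^2\left[1+d(x,p)\right]^2.
\end{equation*}
For $z=T_\lam y$, the first two terms on the right add up to at most $d(x,y)^2$ by \eqref{eq:evi}. This proves \eqref{eq:key}.

Let $\cf_i$ be the $\sigma$-algebra generated by $\xi_1,\dots,\xi_i$. If $y_i$ is $\cf_i$-measurable and $y_{i+1}=T_{\lam_{i+1}}y_i$, then independence and \eqref{eq:key} give
\begin{equation}\label{eq:cond}
\expe\left[d(x_{i+1},y_{i+1})^2\,\big|\,\cf_i\right]\le d(x_i,y_i)^2+\Lambda\lam_{i+1}^2\left[1+d(x_i,p)\right]^2.
\end{equation}
We use this twice. First take $y_i=u_{t_i}$ and put $q_i:=1+\rho_i^{-2}\,\expe\, d(x_i,u_{t_i})^2$. Since $1+d(x_i,p)\le\rho_i+d(x_i,u_{t_i})$, we have $\expe[1+d(x_i,p)]^2\le2\rho_i^2q_i$. As $(\rho_i)$ is nondecreasing, \eqref{eq:cond} yields $q_{i+1}\le(1+2\Lambda\lam_{i+1}^2)q_i$. Hence
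\begin{equation}\label{eq:moment}
\expe\left[1+d(x_i,p)\right]^2\le2Q\rho_i^2,\qquad Q:=\left[1+d(x_0,p)^2\right]\exp\Big(2\Lambda\sum_j\lam_j^2\Big).
\end{equation}

Next fix $n\geq0$ and take $y_i=T_{t_i-t_n}x_n$ for $i\ge n$. Put
\begin{equation*}
Y_i:=\rho_i^{-2}d(x_i,y_i)^2,\qquad W_i:=\Lambda\lam_{i+1}^2\rho_i^{-2}\left[1+d(x_i,p)\right]^2.
\end{equation*}
By \eqref{eq:cond} and \eqref{eq:moment}, the process $Y_i-\sum_{n\le j<i}W_j$ is a supermartingale vanishing at $i=n$, and $\expe W_j\le2\Lambda Q\lam_{j+1}^2$. If $\tau$ is the first $i$ with $Y_i>\eps^2$, optional stopping gives $\eps^2\prob(\tau\le N)\le\expe Y_{\tau\wedge N}\le\sum_{j\ge n}\expe W_j$ for all $N\ge n$. Thus
\begin{equation}\label{eq:max}
\prob(\Delta_n>\eps)\le\frac{2\Lambda Q}{\eps^2}\sum_{j>n}\lam_j^2,\qquad\eps>0.
\end{equation}
For $n\le k\le i$, the nonexpansiveness of the flow implies
\begin{equation*}
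d(x_i,T_{t_i-t_k}x_k)\le d(x_i,T_{t_i-t_n}x_n)+d(T_{t_k-t_n}x_n,x_k)\le2\Delta_n\rho_i.
\end{equation*}
So $\sup_{k\ge n}\Delta_k\le2\Delta_n$, and \eqref{eq:track} follows from \eqref{eq:max}. Below we work on the event where \eqref{eq:track} holds.

(a) For each $R$ we have $\lim_tF(u_t)=\inf F<m(R)$, and therefore $d(p,u_t)\to\infty$. By \eqref{eq:self}, $\rho_i\le1+2d(p,u_{t_i})$. Since
\begin{equation*}
d(x_i,u_{t_i})\le\Delta_n\rho_i+d(x_n,u_{t_n}),\qquad i\ge n,
\end{equation*}
we get $\limsup_id(x_i,u_{t_i})/d(p,u_{t_i})\le2\Delta_n$ for all $n$. This proves the first assertion. The curve $(u_t)$ is uniformly continuous and $\lam_i\to0$, so $\sup_{t_i\le t\le t_{i+1}}d(u_t,u_{t_i})\to0$. By Lemma~\ref{lem:cone}, the sequence $(x_i)$ and the curve $(u_t)$ have the same cluster points, and one converges if and only if the other does.

(b) Now the gradient curves are bounded, so $\rho:=1+\sup_td(p,u_t)$ is finite and
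\begin{equation}\label{eq:orbit}
d(x_i,T_{t_i-t_n}x_n)\le\rho\Delta_n,\qquad i\ge n.
\end{equation}
Hence $(x_i)$ is bounded. Letting $i\to\infty$ and then $n\to\infty$, we see that $F(x_i)\to\min F$ and that $d(x_i,z)$ converges for every $z\in\mi F$. By the first fact, the asymptotic center of any subsequence lies in $\mi F$. By the second, it is the unique minimizer of $\lim_id(x_i,\cdot)$ on $\mi F$, so it does not depend on the subsequence.

(c) If $\mi F=\emptyset$, all gradient curves stay at bounded distance from $(u_t)$. The claim then follows from Lemma~\ref{lem:cone} and the proof of (a), the limit being $\lim_tu_t$.

Let $\mi F\ne\emptyset$. If all gradient curves converge, \eqref{eq:orbit} gives $\limsup_{i,j}d(x_i,x_j)\le2\rho\Delta_n$ for all $n$. Thus $(x_i)$ is Cauchy, and its limit is a minimizer. Conversely, suppose that $T_tx_0$ does not converge for some $x_0$. Then
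\begin{equation*}
\limsup_{s,t\to\infty}d(T_sx_0,T_tx_0)>2\rho\eps
\end{equation*}
for some $\eps>0$. Take $\lam_i=c/i$ with $c>0$ so small that \eqref{eq:max} gives $\prob(\Delta_0\le\eps)\ge1/2$. By uniform continuity, the displayed inequality persists when $s$ and $t$ are restricted to the times $t_i$. On the event $\Delta_0\le\eps$, the sequence $(x_i)$ is therefore bounded and not Cauchy, so it has no limit in $\bhs$.
\end{proof}

\begin{rem}
If each $f(\cdot,\xi)$ is $L(\xi)$-Lipschitz, the factor $[1+d(x,p)]^2$ disappears from \eqref{eq:key}, and the same proof gives \eqref{eq:track} with $\rho_i$ replaced by $1$. As $F$ is then Lipschitz, it follows that $F(x_i)\to\inf F$ almost surely, whether or not the infimum is attained.
\end{rem}

On the scale of the elapsed time, much weaker assumptions suffice. In the next theorem the marginal functions may take the value $\infty$, and the step size may be constant.

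\begin{thm}[Escape along the steepest ray]\label{thm:ray}
Assume, besides \eqref{eq:standing}, only that
\begin{enumerate}
\item the sequence $(\xi_i)$ is stationary and ergodic,
\item the sequence $(\lam_i)$ is nonincreasing and $\sum_i\lam_i=\infty$.
\end{enumerate}
Then $d(p,x_n)/t_n\to\sigma$ almost surely. If $\sigma>0$ and $\gamma$ is the ray from Lemma~\ref{lem:ray}, then almost surely
\begin{equation*}
d\left(x_n,\gamma(\sigma t_n)\right)=o(t_n).
\end{equation*}
In particular, $(x_n)$ then converges in $\bhs$ to the generalized minimizer $\gamma$.
\end{thm}

\begin{proof}
We apply Lemma~\ref{lem:erg} to countably many sequences, each a function of finitely many consecutive $\xi_i$, and discard the exceptional null sets. Implied constants may be random. Put $r_i:=d(x_i,p)$ and $\delta_i:=d(x_{i-1},x_i)$. Summing \eqref{eq:res} gives, for all $z\in\hs$,
\begin{equation}\label{eq:sum}
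d(x_n,z)^2+\sum_{i=1}^n\delta_i^2\le d(x_0,z)^2+2\sum_{i=1}^n\lam_i\left[f(z,\xi_i)-f(x_i,\xi_i)\right].
\end{equation}
For $z=p$, the right-hand side is at most
\begin{equation*}
r_0^2+2\Big(2+\max_{i\le n}r_i\Big)\sum_{i=1}^n\lam_iA(\xi_i).
\end{equation*}
This bound is nondecreasing in $n$, and the sum in it is $O(t_n)$. Hence there is a finite random $M$ such that
\begin{equation}\label{eq:apriori}
1+r_n\le Mt_n,\qquad\sum_{i=1}^n\delta_i^2\le M^2t_n^2,\qquad n\ge1.
\end{equation}

Fix $a>\sigma$, take $g$ from Lemma~\ref{lem:minorant}, and put $e_i:=g_{\xi_i}-\bar g\in\lip(\hs)$. We claim that
\begin{equation}\label{eq:noise}
\sum_{i=1}^n\lam_ie_i(x_i)=o(t_n^2).
\end{equation}
We use the coboundary decomposition familiar from ergodic theory. For $N\in\nat$ we have $e_i=\bar e_i+h_i-h_{i+1}$, where
\begin{equation*}
\bar e_i:=\frac1N\sum_{l=0}^{N-1}e_{i+l},\qquad h_i:=\frac1N\sum_{l=0}^{N-1}(N-1-l)e_{i+l}.
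\end{equation*}
Summation by parts gives
\begin{multline*}
\sum_{i=1}^n\lam_i(h_i-h_{i+1})(x_i)=\lam_1h_1(x_1)-\lam_nh_{n+1}(x_n)\\
-\sum_{i=2}^n(\lam_{i-1}-\lam_i)h_i(x_{i-1})+\sum_{i=2}^n\lam_i\left[h_i(x_i)-h_i(x_{i-1})\right].
\end{multline*}
By \eqref{eq:apriori} and the Cauchy--Schwarz inequality, the absolute value of this is at most
\begin{equation*}
Mt_n\bigg[\lam_1\|h_1\|+\lam_n\|h_{n+1}\|+\sum_{i=2}^\infty(\lam_{i-1}-\lam_i)\|h_i\|+\Big(\sum_{i=1}^n\lam_i^2\|h_i\|^2\Big)^{1/2}\bigg].
\end{equation*}
The bracket is $o(t_n)$ by Lemma~\ref{lem:erg} for $Y_i=\|h_i\|$ and $Y_i=\|h_{i+1}\|$. The same lemma for $Y_i=\|\bar e_i\|$ now shows that
\begin{equation*}
\limsup_{n\to\infty}\frac1{t_n^2}\Big|\sum_{i=1}^n\lam_ie_i(x_i)\Big|\le M\lim_{n\to\infty}\frac1{t_n}\sum_{i=1}^n\lam_i\|\bar e_i\|=M\,\expe\Big\|\frac1N\sum_{l=1}^Ng_{\xi_l}-\bar g\Big\|.
\end{equation*}
The last expectation tends to $0$ as $N\to\infty$. Indeed, for a simple map $g$ this is the scalar $L^1$ ergodic theorem, and simple maps are dense in $L^1(\mu;\lip(\hs))$. This proves \eqref{eq:noise}.

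Put $\ell:=\limsup_nr_n/t_n\le M$, and note that
\begin{equation*}
2\sum_{i=1}^n\lam_it_i=t_n^2+\sum_{i=1}^n\lam_i^2=t_n^2+O(t_n).
\end{equation*}
Lemma~\ref{lem:minorant} and \eqref{eq:noise} give
\begin{equation*}
-2\sum_{i=1}^n\lam_if(x_i,\xi_i)\le2a\sum_{i=1}^n\lam_ir_i+o(t_n^2)\le a\ell t_n^2+o(t_n^2).
\end{equation*}
Letting $a$ decrease to $\sigma$ along a sequence, we arrive at
\begin{equation}\label{eq:lower}
-2\sum_{i=1}^n\lam_if(x_i,\xi_i)\le\sigma\ell t_n^2+o(t_n^2).
\end{equation}
Now \eqref{eq:sum} with $z=p$ yields $\ell^2\le\sigma\ell$, that is, $\ell\le\sigma$. This settles the case $\sigma=0$.

Let $\sigma>0$. The quotients $[f(\gamma(s),\xi)-f(p,\xi)]/s$ increase with $s$ to a limit $\varphi(\xi)$, and they are at least $-3A(\xi)$ for $s\ge1$. By monotone convergence, $\varphi$ is integrable and $\int_S\varphi\di\mu\le-\sigma$. Since $f(\gamma(s),\xi)\le A(\xi)+s\varphi(\xi)$ for all $s>0$, Lemma~\ref{lem:erg} gives
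\begin{equation*}
2\sum_{i=1}^n\lam_if(\gamma(\sigma t_n),\xi_i)\le-2\sigma^2t_n^2+o(t_n^2).
\end{equation*}
We insert this and \eqref{eq:lower} into \eqref{eq:sum} with $z=\gamma(\sigma t_n)$ and obtain
\begin{equation*}
d(x_n,\gamma(\sigma t_n))^2\le(r_0+\sigma t_n)^2-2\sigma^2t_n^2+\sigma^2t_n^2+o(t_n^2)=o(t_n^2).
\end{equation*}
Hence $r_n/t_n\to\sigma$, and $x_n\to\gamma$ by Lemma~\ref{lem:cone}.
\end{proof}

\begin{rem}
When $\sigma=0$, the hypotheses of Theorem~\ref{thm:ray} do not imply the conclusion of Theorem~\ref{thm:main}(a). On $\rls^2$, let $f((\alpha,\beta),\xi):=\log(1+e^{-\alpha})+\xi\beta$ with independent fair signs $\xi_i$, and take $\lam_i=1$ and $x_0=0$. The flow converges to the direction $(1,0)$. The first coordinates $\alpha_i$ of the iterates increase and satisfy $e^{\alpha_i}-e^{\alpha_{i-1}}\le e^{\alpha_i}(\alpha_i-\alpha_{i-1})\le1$, so $\alpha_i=O(\log i)$. The second coordinates form a simple random walk. By the law of the iterated logarithm, both directions $(0,\pm1)$ are almost surely cluster points.
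\end{rem}

We say that $\hs$ is a \emph{visibility space} if any two distinct points of $\partial\hs$ are the ends of a geodesic line.

\begin{thm}[Spaces in which the stochastic PPA always converges]\label{thm:vis}
Let $\hs$ be locally compact.
\begin{itemize}
\item[(a)] If $\hs$ is a visibility space, then under the assumptions of Theorem~\ref{thm:main} the sequence $(x_i)$ converges almost surely in $\bhs$ to a generalized minimizer of $F$.
\item[(b)] Otherwise there is a convex $1$-Lipschitz function $F\colon\hs\to\rls$ such that $(x_i)$ almost surely has no limit in $\bhs$, for every integrand with mean $F$, every $x_0$ and all step sizes satisfying the assumptions of Theorem~\ref{thm:main}.
\end{itemize}
\end{thm}

\begin{proof}
(a) By Theorem~\ref{thm:main}(c), it suffices to show that the gradient curves converge. If $\mi F\ne\emptyset$, each curve is bounded and so has a cluster point. This point is a minimizer, so the distance to it is nonincreasing, and the curve converges.

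Let $\mi F=\emptyset$. By compactness of $\bhs$ and Lemma~\ref{lem:cone}, we only need to exclude that $(u_t)$ has two distinct cluster points $\gamma,\eta\in\partial\hs$. Letting $u_t\to\gamma$ along a sequence of times in \eqref{eq:self}, we get $b_\gamma(u_s)\le0$ for all $s\ge0$. The closed convex set $\{b_\gamma\le0\}$ thus contains the geodesics from $p$ to all $u_s$, and hence the ray $\eta$. On the other hand, let $\zeta\colon\rls\to\hs$ be a unit speed line with end $\gamma$ at $-\infty$ and end $\eta$ at $+\infty$. Then $b_\gamma(\zeta(s))-s$ is constant, and $d(\zeta(s),\eta(s))$ is bounded for $s\ge0$. So $b_\gamma(\eta(s))\to\infty$, a contradiction.

(b) In a locally compact Hadamard space, two boundary points which are not the ends of a line are joined by a geodesic of the Tits boundary \cite[Proposition II.9.21]{bh}. Hence there are distinct rays $\gamma_0,\gamma_1\in\partial\hs$ whose angular distance $\angle(\gamma_0,\gamma_1)$ is at most $1/2$. The ratio $d(\gamma_0(s),\gamma_1(s))/s$ increases to $2\sin(\angle(\gamma_0,\gamma_1)/2)$ by \cite[Proposition II.9.8]{bh}, so it never exceeds $1/2$. Extend the notation by $\gamma_{k+2}:=\gamma_k$, and write $b_k:=b_{\gamma_k}$. Then
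\begin{equation}\label{eq:buse}
b_k(\gamma_k(s))=-s,\qquad b_j(\gamma_k(s))\le-s/2,\qquad j,k\ge0,\ s\ge0.
\end{equation}

Fix a metric for the topology of $\bhs$. We choose constants $0=c_0<c_1<\dotsb$ inductively. Given $c_0,\dots,c_k$, put
\begin{equation*}
G_k:=\max_{0\le j\le k}\left(2^{-j}b_j-c_j\right).
\end{equation*}
We have $G_k(p)=0$ and $G_k\ge-2^{-k}d(\cdot,p)-c_k$, while \eqref{eq:buse} gives $G_k(\gamma_k(s))\le-2^{-k}s$. So $G_k$ has slope $2^{-k}$ at infinity, and its steepest ray is $\gamma_k$. Let $(x_i^k)_i$ be the deterministic proximal sequence of $G_k$ with $x^k_0=p$ and $\lam_i=1/i$. It converges to $\gamma_k$ by Theorem~\ref{thm:ray}. Choose $n_k\ge k$ such that $x_{n_k}^k$ is within $2^{-k}$ of $\gamma_k$ in $\bhs$. Then choose $R_k\ge c_k+1$ such that $x_0^k,\dots,x_{n_k}^k\in B(p,R_k)$, and put $c_{k+1}:=2R_k$.

The function $F:=\sup_kG_k$ is convex and $1$-Lipschitz, with $F(p)=0$. For $j>k$ we have $2^{-j}b_j-c_j\le-R_k\le b_0$ on $B(p,R_k)$. Thus $F\ge G_k$ everywhere, with equality on this ball. By induction on $i$, the proximal sequence of $F$ with the same starting point and steps agrees with $(x_i^k)_i$ for $i\le n_k$. It therefore has both $\gamma_0$ and $\gamma_1$ as cluster points.

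In particular this sequence is unbounded, so $\mi F=\emptyset$ by Theorem~\ref{thm:main}(b). By Theorem~\ref{thm:main}(a), the set of cluster points depends only on $F$. Hence every stochastic PPA as in the statement almost surely clusters at both $\gamma_0$ and $\gamma_1$.
\end{proof}

\section{Applications}

We close with five examples. The first shows what Theorem~\ref{thm:main} adds when a minimizer exists. The next two concern problems without minimizers in which $\sigma$ may vanish. In the last two, Theorem~\ref{thm:ray} makes the algorithm produce a certificate of unboundedness.

\begin{exa}[Regression in Hilbert space]
Let $\hs$ be a separable Hilbert space, $q\in\{1,2\}$, $\xi=(a,b)$ and $f(x,\xi):=|\langle a,x\rangle-b|^q$, with $\|a\|,b\in L^{2q}$. Then the growth condition of Theorem~\ref{thm:main} holds. Suppose that $b=\langle a,x^*\rangle+e$, where the error $e$ is symmetric and independent of $a$. Then $F(x^*+\cdot)$ is even, although the marginal functions need not share this symmetry. By a theorem of R.~Bruck \cite{bruck}, the gradient curves of an even convex lsc function on a Hilbert space converge in norm. Under the assumptions of Theorem~\ref{thm:main}, the iterates thus converge \emph{in norm} almost surely, with no lower bound on the covariance operator of $a$. Here \cite{pischke-weak} gives only weak convergence.
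\end{exa}

\begin{exa}[Hyperbolic spaces and trees]
Suppose that geodesic triangles in $\hs$ are $\delta$-thin, as in $\rls$-trees and in hyperbolic spaces of finite or infinite dimension, and let $\mi F=\emptyset$. By \eqref{eq:self}, for $s\le t$,
\begin{equation*}
P_{s,t}:=\tfrac12\left[d(p,u_s)+d(p,u_t)-d(u_s,u_t)\right]\ge\tfrac12d(p,u_s),
\end{equation*}
and the right-hand side tends to infinity. The unit speed geodesics from $p$ to $u_s$ and to $u_t$ are at most $\delta$ apart at parameter $P_{s,t}$. By convexity they are at most $\delta r/P_{s,t}$ apart at any parameter $r\le P_{s,t}$. So $(u_t)$ converges to a ray. Under the assumptions of Theorem~\ref{thm:main}, the sequence $(x_i)$ converges almost surely to the same ray, and local compactness is not needed.
\end{exa}

\begin{exa}[Definable objectives]
For $N\ge2$, the space $\rls^N$ is not a visibility space, so convergence requires a condition on $F$. T.~Do, A.~Jentzen and B.~Kuckuck \cite{djk} recently showed that the spherical projections of gradient trajectories converge for every $C^1$ function definable in an o-minimal structure. If $F$ is such a function and $\mi F=\emptyset$, then under the assumptions of Theorem~\ref{thm:main} the directions $x_i/\|x_i\|$ converge almost surely to a deterministic unit vector. The marginal functions need not be smooth or definable.
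\end{exa}

\begin{exa}[Linear objectives with random constraints]
Let $\hs$ be a separable Hilbert space and $c\in\hs$, and let $(C_\xi)$ be a measurable family of closed convex sets containing $p$. Put $f(x,\xi):=\langle c,x\rangle$ for $x\in C_\xi$ and $f(x,\xi):=\infty$ otherwise. The growth condition of \cite{bacak} fails unless the constraints are trivial, but \eqref{eq:standing} holds. In terms of metric projections, the algorithm reads
\begin{equation*}
x_i=P_{C_{\xi_i}}(x_{i-1}-\lam_ic).
\end{equation*}
Let $D$ be the recession cone of the feasible set $\{F<\infty\}$. Every unit vector $u\in D$ satisfies $\langle-c,u\rangle\le\sigma$, and if $\sigma>0$, the direction of the steepest ray attains equality. Under the assumptions of Theorem~\ref{thm:ray} we conclude that
\begin{equation*}
x_n/t_n\to P_D(-c)\qquad\text{in norm, almost surely.}
\end{equation*}
No constraint qualification is required.
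\end{exa}

\begin{exa}[Scatter matrices]
Let $\hs$ be the space of positive definite $N\times N$ matrices of determinant $1$, with the affine invariant metric and $p=I$. Let $S$ be the unit sphere of $\rls^N$ and $f(X,\xi):=\log\langle X\xi,\xi\rangle$. These functions are convex and $1$-Lipschitz, and the minimizers of $F$ are the inverses of D.~Tyler's scatter matrices \cite{tyler}. The resolvents are
\begin{equation*}
J_\lam^\xi X=e^{\lam/N}\left(X-\big(1-e^{-\lam}\big)\frac{X\xi\xi^{\top}X}{\langle X\xi,\xi\rangle}\right).
\end{equation*}
Suppose that $\mu(V\cap S)>k/N$ for some subspace $V$ of dimension $k$. With $H:=\frac kNI-P_V$ we have $F(e^{sH})\le s\left[k/N-\mu(V\cap S)\right]$ for $s\ge0$. Hence $\sigma>0$, and no scatter matrix exists. Write the steepest ray as $s\mapsto e^{sH^*}$. The matrix logarithm is nonexpansive from $\hs$ to the Frobenius norm, so Theorem~\ref{thm:ray} shows that the iterates $X_n$ satisfy
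\begin{equation*}
t_n^{-1}\log X_n\to\sigma H^*\qquad\text{almost surely.}
\end{equation*}
A single pass over an ergodic data stream, even with a constant step size, thus recovers the direction in which $F$ decreases fastest.
\end{exa}

\begin{thebibliography}{99}

\bibitem{alvarez-peypouquet} F.~\'Alvarez and J.~Peypouquet, \emph{Asymptotic almost-equivalence of Lipschitz evolution systems in Banach spaces}, Nonlinear Anal., 73 (2010), pp.~3018--3033.

\bibitem{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, Basel, 2008.

\bibitem{asi-duchi} H.~Asi and J.~C. Duchi, \emph{Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity}, SIAM J. Optim., 29 (2019), pp.~2257--2290.

\bibitem{book} M.~Ba\v{c}\'ak, \emph{Convex analysis and optimization in Hadamard spaces}, De Gruyter, Berlin, 2014.

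\bibitem{bacak} M.~Ba\v{c}\'ak, \emph{A variational approach to stochastic minimization of convex functionals}, arXiv:1605.03289.

\bibitem{benaim-hirsch} M.~Bena\"{\i}m and M.~W. Hirsch, \emph{Asymptotic pseudotrajectories and chain recurrent flows, with applications}, J. Dynam. Differential Equations, 8 (1996), pp.~141--176.

\bibitem{bertsekas} D.~P. Bertsekas, \emph{Incremental proximal methods for large scale convex optimization}, Math. Program., 129 (2011), pp.~163--195.

\bibitem{bianchi} P.~Bianchi, \emph{Ergodic convergence of a stochastic proximal point algorithm}, SIAM J. Optim., 26 (2016), pp.~2235--2260.

\bibitem{bh} M.~R. Bridson and A.~Haefliger, \emph{Metric spaces of non-positive curvature}, Springer, Berlin, 1999.

\bibitem{bruck} R.~E. Bruck, \emph{Asymptotic convergence of nonlinear contraction semigroups in Hilbert space}, J. Funct. Anal., 18 (1975), pp.~15--26.

\bibitem{caprace-lytchak} P.-E. Caprace and A.~Lytchak, \emph{At infinity of finite-dimensional CAT(0) spaces}, Math. Ann., 346 (2010), pp.~1--21.

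\bibitem{djk} T.~Do, A.~Jentzen, and B.~Kuckuck, \emph{On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials}, arXiv:2610.29211.

\bibitem{guler} O.~G\"uler, \emph{On the convergence of the proximal point algorithm for convex minimization}, SIAM J. Control Optim., 29 (1991), pp.~403--419.

\bibitem{hirai-sakabe} H.~Hirai and K.~Sakabe, \emph{Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems}, arXiv:2404.09746.

\bibitem{karlsson} A.~Karlsson, \emph{Non-expanding maps and Busemann functions}, Ergodic Theory Dynam. Systems, 21 (2001), pp.~1447--1457.

\bibitem{karlsson-margulis} A.~Karlsson and G.~A. Margulis, \emph{A multiplicative ergodic theorem and nonpositively curved spaces}, Comm. Math. Phys., 208 (1999), pp.~107--123.

\bibitem{king-wets} A.~J. King and R.~J.-B. Wets, \emph{Epi-consistency of convex stochastic programs}, Stochastics Stochastics Rep., 34 (1991), pp.~83--92.

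\bibitem{miyadera-kobayasi} I.~Miyadera and K.~Kobayasi, \emph{On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces}, Nonlinear Anal., 6 (1982), pp.~349--365.

\bibitem{pischke-weak} N.~Pischke, \emph{Weak convergence of the stochastic proximal point method in metric spaces}, arXiv:2605.20805.

\bibitem{pischke-laws} N.~Pischke, \emph{Strong laws, random monotone vector fields and gradient flows on metric spaces of nonpositive curvature}, arXiv:2609.16439.

\bibitem{pischke-powell} N.~Pischke and T.~Powell, \emph{Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces}, arXiv:2605.06129.

\bibitem{ryu} E.~K. Ryu, \emph{Cosmic divergence, weak cosmic convergence, and fixed points at infinity}, J. Fixed Point Theory Appl., 20 (2018).

\bibitem{tyler} D.~E. Tyler, \emph{A distribution-free $M$-estimator of multivariate scatter}, Ann. Statist., 15 (1987), pp.~234--251.

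\end{thebibliography}

\end{document}
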